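\documentclass[review]{elsarticle}

\usepackage{hyperref}
\usepackage{amsmath,amssymb,amsthm}

\journal{}

\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Bin}{Bin}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\begin{frontmatter}

\title{A distributed information market with i.i.d.\ bits computes almost all Boolean securities exactly when the bits are biased}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the distributed information market in which $N$ myopic players hold independent bits with a common bias and observe exact prices.
Ueda showed that the price of a parity security reaches the true value for every nonzero bias.
We prove this for all but a fraction $O(1/N)$ of the $2^{2^N}$ Boolean securities, within eight rounds, and simultaneously for all nonzero biases and all states.
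The same holds with probability $1-O(1/N)$ when each payoff of an arbitrary security is redrawn with a fixed positive probability.
For unbiased bits, we prove that almost every security is mispriced forever in some state.
\end{abstract}

\begin{keyword}
Distributed information market; Common knowledge equilibrium; Random Boolean function
\end{keyword}

\end{frontmatter}

\section{Introduction}
\label{sec:introduction}
Agents with a common prior cannot hold different posteriors once these posteriors are common knowledge \cite{Aum1976}.
Geanakoplos and Polemarchakis showed that repeated announcements bring about this agreement \cite{GeaPol1982}.
McKelvey and Page \cite{McKPag1986} and Nielsen et al.\ \cite{NBGMP1990} then found that it is enough to announce a suitable aggregate, such as a price.
The agreed value can still differ from the one that the pooled information would give.
This discrepancy is known to disappear under generic choices of the parameters \cite{Rad1979,GeaPol1982}, and when the signals are conditionally independent or are substitutes \cite{KonSch2022,FNW2021}.
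These results do not decide what happens to a general payoff under a prescribed prior, such as that of i.i.d.\ bits.

Feigenbaum et al.\ \cite{FFPS2005} viewed the question as one of computation.
In their market, each player knows one bit and a security pays a Boolean function of all the bits.
They proved that only weighted threshold functions are priced correctly under every prior.
Ueda \cite{Ued2020} asked what the market can compute under particular priors.
He proved convergence for parity securities when the bits are i.i.d.\ with any bias $h\neq0$, and for totally symmetric securities under totally symmetric priors with a nondegeneracy condition.
He left other securities as an open problem.
To our knowledge, these are the largest classes for which convergence under all biased i.i.d.\ priors has been studied.
Together they contain $2^{O(N^2)}$ of the $2^{2^N}$ securities on $N$ bits.

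Here we show that the dichotomy which Ueda found for parity holds for almost every security.
With probability tending to one, a uniformly random security has the following property: its price converges to the true value in every state if and only if $h\neq0$.
For $h\ne0$ eight rounds suffice, independently of $N$, and one exceptional set of securities serves all biases at once.
The convergence statement also holds for a small random perturbation of any given security.

Section \ref{sec:model} describes the market, and section \ref{sec:previous} states the earlier results that we compare with or use.
We prove convergence for $h\neq0$ in section \ref{sec:biased} and its failure for $h=0$ in section \ref{sec:unbiased}.
Section \ref{sec:symmetric} treats totally symmetric priors and shows that ``almost every'' cannot be replaced by ``every''.
Section \ref{sec:discussion} discusses the scope of the results.

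\section{Model}
\label{sec:model}
We use the model of Ref.~\cite{FFPS2005}.
The state of the world is $x\in\{0,1\}^N$, and player $i$ knows $x_i$.
(Ref.~\cite{Ued2020} uses $\sigma_i=2x_i-1$.)
A security $g:\{0,1\}^N\to\{1,-1\}$ and a prior $\mathcal P$ are common knowledge.
The priors in our results give positive probability to every state.
We write $|x|=\sum_ix_i$ and $\one=(1,\dots,1)$, and $e_i$ is the $i$th unit vector.
Mean, variance and covariance under $\mathcal P$ conditioned on a set $S$ are written $\langle\cdot\rangle_S$, $\Var_S$ and $\Cov_S$.
The subscript is dropped when $S$ is the whole cube.

In each round the players bid their conditional expectations, and the average bid is announced.
Starting from $\mathcal S^0(x)=\{0,1\}^N$, the bids, the clearing price and the public information evolve by
\begin{align}
 b_{i,t}(x)&=\langle g\rangle_{\{y\in\mathcal S^t(x)\,:\,y_i=x_i\}},\\
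 c_{t+1}(x)&=\frac1N\sum_{i=1}^Nb_{i,t}(x),\\
 \mathcal S^{t+1}(x)&=\{y\in\mathcal S^t(x):c_{t+1}(y)=c_{t+1}(x)\}.
\end{align}
For each $t$, the sets $\mathcal S^t(x)$ partition the cube.
The market \emph{computes $g$ in $T$ rounds} if $c_t(x)=g(x)$ for all $x$ and all $t\ge T$.
It \emph{computes $g$} if this holds for some $T$.

Our main concern is the uniformly biased prior
\begin{equation}
 \mathcal P_h(x)=\prod_{i=1}^N\frac{e^{h(2x_i-1)}}{2\cosh h}=\frac{z^{|x|}}{(1+z)^N},\qquad z=e^{2h}.
\end{equation}
Define a vector of $N$ integer polynomials of degree less than $N$ by
\begin{equation}
 D(X)=\sum_{y\in\{0,1\}^N}g(y)X^{|y|-1}\bigl[(1+X)y-X\one\bigr].
 \label{eq:D}
\end{equation}
In $D_i(X)$, the value $g(y)$ is multiplied by $X^{|y|-1}$ if $y_i=1$ and by $-X^{|y|}$ if $y_i=0$.
The two possible first bids of player $i$ therefore differ by $D_i(z)/(1+z)^{N-1}$.
Hence, under $\mathcal P_h$,
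\begin{equation}
 \mathcal S^1(x)=\{y:(y-x)\cdot D(z)=0\}.
 \label{eq:level}
\end{equation}
We call these sets the \emph{level sets} at $z$.

\section{Previous studies}
\label{sec:previous}
Convergence under all priors is characterized as follows.
\begin{theorem}[Feigenbaum et al.\ \cite{FFPS2005}]
The price converges to $g(x)$ for every prior and every $x$ in its support if and only if $g$ is a weighted threshold function.
\end{theorem}

For particular priors, two further classes are known.
A function on the cube is \emph{totally symmetric} if it depends only on $|x|$.
\begin{theorem}[Ueda \cite{Ued2020}]
\label{thm:ueda}
The market computes $g$ in two rounds in each of the following cases.
\begin{enumerate}
\item[(i)] $g(x)=\pm\prod_{i\in I}(2x_i-1)$ for a set $I$ of players, and the prior is $\mathcal P_h$ with $h\neq0$.
\item[(ii)] Both $g$ and the prior are totally symmetric, and $\Cov(g,y_1)\neq0$.
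\end{enumerate}
\end{theorem}

We need a description of the ways in which the process can stop.
Call a set $S$ of states a \emph{trap} if $g$ is not constant on $S$ and $\Cov_S(g,y_i)=0$ for all $i$.
The following lemma is a form of the common knowledge argument of Refs.~\cite{NBGMP1990,FFPS2005}.
\begin{lemma}
\label{lem:trap}
Let $S=\mathcal S^t(x)$.
If $g$ is constant on $S$, then $c_s(x)=g(x)$ for all $s>t$.
If $S$ is a trap, then $c_s(x)=\langle g\rangle_S\in(-1,1)$ for all $s>t$.
In every other case, $\mathcal S^{t+1}(x)$ is a proper subset of $S$.
\end{lemma}
\begin{proof}
In the first two cases every bid equals $\langle g\rangle_S$ throughout $S$, so the public information never changes.
In general, $b_{i,t}$ is the conditional expectation of $g$ given $y_i$ on $S$, so
\[
 \Cov_S(c_{t+1},g)=\frac1N\sum_i\Var_S(b_{i,t}).
\]
If some $\Cov_S(g,y_i)$ is nonzero, the right-hand side is positive, and $c_{t+1}$ is not constant on $S$.
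\end{proof}

On a trap $S$, the nonzero numbers $\lambda(y)=\mathcal P(y)(g(y)-\langle g\rangle_S)$ satisfy
\begin{equation}
 \sum_{y\in S}\lambda(y)=0,\qquad\sum_{y\in S}\lambda(y)\,y=0.
 \label{eq:dependence}
\end{equation}
In particular, a trap is affinely dependent.

We also use the Littlewood--Offord inequality.
\begin{theorem}[Erd\H{o}s \cite{Erd1945}]
\label{thm:erdos}
Let $\lambda_1,\dots,\lambda_m$ be nonzero real numbers.
For any $t$, the number of sets $T\subseteq\{1,\dots,m\}$ with $\sum_{j\in T}\lambda_j=t$ is at most $\binom{m}{\lfloor m/2\rfloor}\le2^m/\sqrt{m+1}$.
\end{theorem}

\section{Random security with biased prior}
\label{sec:biased}
Let $g_0$ be any security and let $0<\varepsilon\le1$.
Declare each state \emph{free} independently with probability $\varepsilon$.
The \emph{$\varepsilon$-perturbation} $g$ of $g_0$ takes independent uniformly random signs on the free states and equals $g_0$ elsewhere.
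This follows the idea of smoothed analysis \cite{SpiTen2004}.
For $\varepsilon=1$, $g$ is uniform among all securities.
The symbols $\Pr$ and $\mathbb E$ refer to the choice of $g$ or to auxiliary random variables, and never to the prior.

Let $z>0$ be algebraic.
Write $f=f_dX^d+\dots+f_0$, $f_d>0$, for its minimal polynomial with coprime integer coefficients, and $z_1,\dots,z_d$ for the roots of $f$.
Put
\begin{equation}
 M(z)=f_d\prod_{r=1}^d\sqrt{1+|z_r|^2}.
\end{equation}
Let $K=2^{16}$, and let $\mathcal E$ be the set of positive algebraic numbers with $d\le15$, $f_d<K$ and $|z_r|<K$ for all $r$.
These conditions bound the coefficients of $f$, so $\mathcal E$ is finite.
It contains $1$.

We can now state our main result.
\begin{proposition}
\label{prop:biased}
For each $\varepsilon\in(0,1]$ there is a constant $C_\varepsilon$ with the following property.
For every $N$ and $g_0$, with probability at least $1-C_\varepsilon/N$, the $\varepsilon$-perturbation $g$ of $g_0$ satisfies both of the following.
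\begin{enumerate}
\item[(i)] For every $h\neq0$, the market with prior $\mathcal P_h$ computes $g$ in eight rounds.
\item[(ii)] For every $h$ with $e^{2h}\notin\mathcal E$, it computes $g$ in three rounds.
\end{enumerate}
Furthermore, fix $h$ such that $z=e^{2h}$ is transcendental or has $M(z)>3$.
Then the market computes $g$ in two rounds with probability at least $1-Ce^{-cN}$, where $C,c>0$ depend only on $\varepsilon$ and $h$.
\end{proposition}

The last statement covers every rational value of $\mathcal P_h(x_i=1)$ other than $1/3$, $1/2$ and $2/3$.
The proof shows that no level set contains a trap.
We first isolate independent random polynomials inside $D$.
Put $\kappa=\varepsilon^2/2$.

\begin{lemma}
\label{lem:swap}
Let $V$ be a $k\times N$ integer matrix whose rows, together with $\one$, are linearly independent, and let $n=N-2k-1\ge0$.
There are an invertible $k\times k$ matrix $A$ and a $\sigma$-field $\mathcal F$ such that
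\begin{equation}
 \bigl(A^{-1}VD(X)\bigr)_l=W_l(X)+2X(1+X)\sum_{j=0}^n\xi_{l,j}X^j\qquad(1\le l\le k).
 \label{eq:swap}
\end{equation}
Here the polynomials $W_l$ and $\one\cdot D$ are $\mathcal F$-measurable.
Given $\mathcal F$, the $\xi_{l,j}$ are independent with laws $\Bin(\nu_{l,j},1/2)$.
The $\nu_{l,j}$ are $\mathcal F$-measurable and independent, with laws $\Bin(\binom nj,\kappa)$.
\end{lemma}
\begin{proof}
By the rank assumption, $V$ has $k+1$ affinely independent columns, with indices $i_0,\dots,i_k$.
Let $A$ have the columns $V(e_{i_l}-e_{i_0})$.
Choose $k$ further indices $m_1,\dots,m_k$.
For each $1\le l\le k$ and each $0$--$1$ vector $u$ supported on the remaining $n$ indices, form the pair of states
\[
 y=e_{i_0}+e_{m_l}+u,\qquad y'=e_{i_l}+e_{m_l}+u.
\]
All these pairs are disjoint.
Call a pair \emph{active} if both states are free and $g(y)\neq g(y')$.
Pairs are active independently with probability $\kappa$.

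Let $\mathcal F$ record the free states, the active pairs, and the values of $g$ outside the active pairs.
On an active pair write $g(y')=-g(y)=2\eta-1$.
Given $\mathcal F$, the $\eta$ are independent fair bits.
By Eq.~(\ref{eq:D}), an active pair contributes
\[
 (2\eta-1)X^{|u|+1}(1+X)(e_{i_l}-e_{i_0})
\]
to $D(X)$, and nothing to $\one\cdot D(X)$.
Let $\nu_{l,j}$ count the active pairs with index $l$ and $|u|=j$, and let $\xi_{l,j}$ be the sum of their bits $\eta$.
This gives Eq.~(\ref{eq:swap}).
\end{proof}

For $\nu=(\nu_0,\dots,\nu_n)$ and independent $\xi_j\sim\Bin(\nu_j,1/2)$, define
\[
 \rho(\nu;z)=\sup_{t\in\mathbb R}\Pr\Bigl(\sum_j\xi_jz^j=t\Bigr).
\]
Call $\nu$ \emph{large} if $\nu_j\ge2^{n/2}$ whenever $n/4\le j\le3n/4$.
In that range $\binom nj\ge2^{0.8n}$ for large $n$.
By the Chernoff bound, each vector $(\nu_{l,j})_j$ of Lemma \ref{lem:swap} is therefore large except with probability $O(16^{-n})$.

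Sorting possible roots by their degree and the size of their conjugates, as in part (a) below, is an idea from the study of common and double roots of random polynomials \cite{KozZei2013,PSZ2014,FelSen2016}.
In part (b) we need the precise exponential rate.

\begin{lemma}
\label{lem:anti}
(a) If $n\ge32$ and $\nu$ is large, then $\rho(\nu;z)\le2^8\,16^{-n}$ for every positive $z\notin\mathcal E$.

(b) If $z>0$ is algebraic and the $\nu_j\sim\Bin(\binom nj,\kappa)$ are independent, then $\mathbb E\rho(\nu;z)\le CM(z)^{-n}$, where $C$ depends only on $z$ and $\kappa$.

(c) Every positive algebraic $z\neq1$ has $M(z)\ge\sqrt5$.
\end{lemma}
\begin{proof}
(a) Suppose that $z$ is transcendental or has degree at least $16$.
Take $16$ consecutive indices in $[n/4,3n/4]$ and condition on all other $\xi_j$.
The corresponding powers of $z$ are linearly independent over $\mathbb Q$, so at most one choice of the $16$ variables gives the sum $t$.
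By Theorem \ref{thm:erdos}, this choice has probability at most $(2^{-n/4})^{16}=16^{-n}$.

Otherwise $f_d\ge K$ or some $|z_r|\ge K$.
Then $z$ is not a root of any nonzero integer polynomial whose coefficients have modulus at most $K-1$.
Indeed, such a polynomial would be divisible by $f$ in $\mathbb Z[X]$ by Gauss's lemma, whereas its leading coefficient and all its roots have modulus less than $K$.
For each $j\in[n/4,3n/4]$, split off from $\xi_j$ a summand $\xi_j'\sim\Bin(K-1,1/2)$, and condition on everything else.
At most one choice of $(\xi'_j)$ gives the sum $t$.
There are at least $n/2-1$ such indices, so the probability is at most $(K^{-1/2})^{n/2-1}=2^8\,16^{-n}$.

(b) We may assume that $n$ is large.
Put $J=\{2,\dots,n-2\}$ and condition on the $\xi_j$ with $j\notin J$.
The event in question, if nonempty, says that $(\xi_j)_{j\in J}$ lies in a coset of
\[
 \mathcal L=\Bigl\{m\in\mathbb Z^J:\sum_jm_jz^j=0\Bigr\}.
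\]
By Gauss's lemma, $\mathcal L$ is generated by the coefficient vectors of $X^jf$ for $2\le j\le n-2-d$.
With $\mathbb T=\mathbb R/\mathbb Z$, its annihilator is
\[
 G=\Bigl\{\theta\in\mathbb T^J:\sum_{s=0}^df_s\theta_{j+s}=0\ \text{ for }2\le j\le n-2-d\Bigr\}.
\]
Let $\mu$ be the Haar probability measure on $G$, and represent each $\theta_j$ in $[-1/2,1/2)$.
The indicator of $\mathcal L$ at $m$ is $\int_Ge^{2\pi\mathrm i\theta\cdot m}d\mu$.
Hence $\rho(\nu;z)\le\int_G\prod_{j\in J}(\cos\pi\theta_j)^{\nu_j}d\mu$.
Averaging over $\nu$ and using $1-\cos\pi\theta_j\ge2\theta_j^2$ gives
\begin{equation}
 \mathbb E\rho(\nu;z)\le\int_G\exp\Bigl(-2\kappa\sum_{j\in J}\binom nj\theta_j^2\Bigr)d\mu.
 \label{eq:fourier}
\end{equation}

Let $U$ be the set of $\theta\in G$ with $|\theta_j|<1/\sum_s|f_s|$ for all $j$.
Outside $U$ the integrand is at most $e^{-cn^2}$ for some $c>0$, since $\binom nj\ge\binom n2$ on $J$.
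On $U$, each $\sum_sf_s\theta_{j+s}$ is an integer of modulus less than one, so the recurrence holds over $\mathbb R$.
The projection $G\to\mathbb T^d$ onto the first $d$ coordinates is thus injective on $U$.
It is surjective with kernel of order $f_d^{\,n-3-d}$, because each further coordinate has exactly $f_d$ possible values.
The contribution of $U$ to (\ref{eq:fourier}) is therefore at most
\begin{equation}
 f_d^{-(n-3-d)}\int_{\mathbb R^d}e^{-2\kappa Q(u)}du=O\bigl(f_d^{-n}(\det Q)^{-1/2}\bigr).
 \label{eq:gauss}
\end{equation}
Here $Q(u)=\sum_{j\in J}\binom nj\theta_j(u)^2$, and $\theta(u)$ is the real solution of the recurrence with initial values $u$.

The roots $z_r$ are distinct and nonzero.
So $\theta_j(u)=\sum_r\alpha_rz_r^j$, where $\alpha$ is obtained from $u$ by an invertible complex matrix independent of $n$.
Thus $\det Q$ is a fixed positive multiple of $\det H$, where
\[
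 H_{rs}=\sum_{j\in J}\binom nj(z_r\bar z_s)^j=(1+z_r\bar z_s)^n+O\bigl(n\max\{1,|z_rz_s|\}^n\bigr).
\]
The product $(1+|z_r|^2)(1+|z_s|^2)$ is larger than $\max\{1,|z_rz_s|\}^2$, and it exceeds $|1+z_r\bar z_s|^2$ by $|z_r-z_s|^2$.
If row $r$ and column $r$ of $H$ are each divided by $(1+|z_r|^2)^{n/2}$ for all $r$, the resulting matrix therefore tends to the identity.
It follows that $\det H\sim\prod_r(1+|z_r|^2)^n$, and (\ref{eq:gauss}) is $O(M(z)^{-n})$.

(c) If $d=1$, then $M^2=f_1^2+f_0^2\ge5$, because $z\ne1$.
If $d=2$, both roots are real, so
\[
 M^2=|f(\mathrm i)|^2=(f_2+f_0)^2+(f_1^2-4f_0f_2).
\]
The discriminant is a positive nonsquare congruent to $0$ or $1$ modulo $4$, so it is at least $5$.
If $d\ge3$, then $1+|z_r|^2\ge2|z_r|$ gives $M^2\ge2^df_d|f_0|\ge8$.
\end{proof}

We also need some geometry of the cube.
A \emph{circuit} is a minimal affinely dependent set of states.
All coefficients $\lambda(y)$ of its affine dependence are nonzero, and for each $i$ the coefficients of the points with $y_i=1$ sum to zero.
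Thus a coordinate that is not constant on a circuit splits it into two parts with at least two points each.
In particular, a circuit has at least four points.

Four distinct points require two different splits into pairs, and these force $\lambda\propto(1,-1,-1,1)$ in a suitable order.
The third split into pairs then cannot occur.
So a circuit of four points is a \emph{parallelogram}
\[
 \{x,\ x+v,\ x+w,\ x+v+w\},
\]
where $v,w\in\{0,\pm1\}^N$ are nonzero and have disjoint supports.
Its plane contains no other state, since $x+\alpha v+\beta w$ is a state only for $\alpha,\beta\in\{0,1\}$.
We call it \emph{balanced} if $\one\cdot v=\one\cdot w=0$.

\begin{proof}[Proof of Proposition \ref{prop:biased}]
We may assume that $N$ is large.
Implied constants may depend on $\varepsilon$, but not on $g_0$.
For fixed $z>0$, the coefficient of $g(y)$ in $\one\cdot D(z)$ is $z^{|y|-1}((1+z)|y|-Nz)$.
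It vanishes for at most one value of $|y|$, so it is nonzero on at least $2^{N-1}$ states.
Except with doubly exponentially small probability, at least $\varepsilon2^{N-2}$ of these are free.
Theorem \ref{thm:erdos} gives
\begin{equation}
 \Pr(\one\cdot D(z)=0)=O(2^{-N/2}).
 \label{eq:one}
\end{equation}
Since $\mathcal E$ is finite, we may discard the event that $\one\cdot D$ vanishes somewhere on $\mathcal E$.
In particular, $\one\cdot D$ is then not the zero polynomial.

\emph{Step 1: all $z\notin\mathcal E$.}
Suppose that a level set at such a $z$ has three points.
Then $v\cdot D(z)=w\cdot D(z)=0$ for some linearly independent $v,w\in\{0,\pm1\}^N$.
Fix $v$ and $w$.
We show that such a common root exists with probability $O(N16^{-N})$.

If $v,w,\one$ are linearly independent, apply Lemma \ref{lem:swap} with $k=2$.
Condition on $\mathcal F$, and suppose that both vectors $(\nu_{l,j})_j$ are large.
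The two polynomials in Eq.~(\ref{eq:swap}) are conditionally independent, and $z$ must be a root of both.
By Lemma \ref{lem:anti}(a), applied at any one positive point outside $\mathcal E$, the first is identically zero with probability $O(16^{-N})$.
Otherwise it has fewer than $N$ roots.
At each of its positive roots outside $\mathcal E$, the second vanishes with probability $O(16^{-N})$.

If $\one$ lies in the span of $v$ and $w$, then $z$ is a root of $\one\cdot D$.
One of the two vectors, say $w$, is not a multiple of $\one$, and we apply Lemma \ref{lem:swap} to it with $k=1$.
The nonzero polynomial $\one\cdot D$ has fewer than $N$ roots, and they are determined by $\mathcal F$.
Lemma \ref{lem:anti}(a) gives the same bound.

There are at most $9^N$ pairs $(v,w)$.
So, except with probability $O(N(9/16)^N)$, all level sets at all $z\notin\mathcal E$ have at most two points.
They contain no trap, and Lemma \ref{lem:trap} shows that $g$ is constant on every $\mathcal S^2(x)$.
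This proves (ii).

\emph{Step 2: level sets at $z\in\mathcal E\setminus\{1\}$.}
Fix one of these finitely many numbers.
Let $V$ be an integer matrix with $k\le7$ linearly independent rows.
Then
\begin{equation}
 \Pr\bigl(VD(z)=0,\ \one\cdot D(z)\neq0\bigr)=O(5^{-kN/2}).
 \label{eq:five}
\end{equation}
Indeed, the event is empty if $\one$ lies in the row space.
Otherwise Lemma \ref{lem:swap} bounds its conditional probability by $\prod_l\rho((\nu_{l,j})_j;z)$.
The factors are independent, so Lemma \ref{lem:anti}(b) and (c) give (\ref{eq:five}).

Whether states $x^1,\dots,x^m$ lie in one level set depends only on the differences $x^l-x^1$.
Call $(x^1_i,\dots,x^m_i)$ the \emph{pattern} of coordinate $i$.
The two constant patterns give the same differences.
So if all patterns lie in a given set of $q+1$ patterns, including the constant ones, there are at most $q^N$ lists of differences.

For a circuit of $m$ points, the patterns are among the subsets with zero $\lambda$-sum.
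Theorem \ref{thm:erdos} gives $q\le\binom m{\lfloor m/2\rfloor}-1$, and for bounded $m$ there are boundedly many sets of patterns.
A parallelogram allows six patterns, so a parallelogram with a fifth point allows twelve.
With $k$ the affine dimension, we obtain the following table.
\begin{center}
\begin{tabular}{lccc}
\hline
configuration & $k$ & bound on $q$ & $5^{k/2}$\\
\hline
parallelogram and a fifth point & 3 & 11 & $11.18\ldots$\\
circuit of five points & 3 & 9 & $11.18\ldots$\\
circuit of six points & 4 & 19 & $25$\\
circuit of seven points & 5 & 34 & $55.9\ldots$\\
circuit of eight points & 6 & 69 & $125$\\
eight affinely independent points & 7 & 255 & $279.5\ldots$\\
\hline
\end{tabular}
\end{center}
In every row $q<5^{k/2}$.
By (\ref{eq:five}), except with exponentially small probability, no level set contains any of these configurations.

There are $5^N$ pairs $(v,w)$ in $\{0,\pm1\}^N$ with disjoint supports.
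For a uniformly random pair, $(\one\cdot v,\one\cdot w)$ is the position of a lazy simple random walk on $\mathbb Z^2$ after $N$ steps.
It is zero with probability $O(1/N)$.
By (\ref{eq:five}) with $k=2$, the probability that a level set contains a balanced parallelogram is thus $O(1/N)$.

\emph{Step 3: convergence at $z\in\mathcal E\setminus\{1\}$.}
Discard the events of Step 2.
A circuit of more than eight points contains eight affinely independent points.
Hence every level set is either an affinely independent set of at most seven points, or a parallelogram that is not balanced.
By (\ref{eq:dependence}), a trap inside a level set would have to be a whole parallelogram, with $\lambda\propto(1,-1,-1,1)$.
Opposite vertices would then have the same value of $g$ and the same prior probability.
This gives $z^{\one\cdot(v+w)}=z^{\one\cdot(v-w)}=1$.
As $z\neq1$, the parallelogram would be balanced.

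So no level set contains a trap.
By Lemma \ref{lem:trap}, $\mathcal S^t(x)$ loses a point in each round until $g$ is constant on it.
Since $|\mathcal S^1(x)|\le7$, the payoff is constant on $\mathcal S^7(x)$, and $c_t(x)=g(x)$ for $t\ge8$.
Together with (ii), this proves (i).

\emph{Step 4: two rounds.}
Fix $z$ as in the last statement.
For $v\in\{0,\pm1\}^N$ other than $0$ and $\pm\one$, Lemmas \ref{lem:swap} and \ref{lem:anti} bound $\Pr(v\cdot D(z)=0)$ by $O(M(z)^{-N})$, or by $O(16^{-N})$ if $z$ is transcendental.
Sum over the at most $3^N$ vectors $v$, and use (\ref{eq:one}) for $v=\pm\one$.
Except with exponentially small probability, every level set is a single point, and then $c_t=g$ for $t\ge2$.
\end{proof}

The value $z=1$ is the only positive algebraic number with $M(z)<\sqrt5$.
We next show that it is a true exception.

\section{Random security with unbiased prior}
\label{sec:unbiased}
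For $h=0$, the first price of a parity of two or more bits reveals nothing.
A random security fails for a different reason.
Its first price can narrow the state down to four possibilities, on which the security looks like XOR.

\begin{proposition}
\label{prop:unbiased}
Let $g$ be uniform among all securities, and let the prior be $\mathcal P_0$.
With probability tending to one as $N\to\infty$, there is a state $x$ such that $c_t(x)=0$ for all $t\ge2$.
Consequently, with probability tending to one, the set of $h$ for which the market with prior $\mathcal P_h$ computes $g$ is exactly $\mathbb R\setminus\{0\}$.
\end{proposition}

The proof uses a local limit theorem of the type found in Refs.~\cite{Den2000,CGGMR2010}, which we derive in the form needed.
It then counts coincidences among random subset sums by a second moment argument, as is usual for integer partitioning \cite{BCP2001}.

\begin{proof}
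The second statement follows from the first and Proposition \ref{prop:biased}.
Write $D=D(1)=\sum_yg(y)(2y-\one)$ and $\Delta=2^{N/2}$.
``With high probability'' means with probability tending to one.

\emph{Step 1: reduction.}
Call $d\in\mathbb R^N$ \emph{degenerate} if at least $N^3$ level sets of $x\mapsto d\cdot x$ on the cube are parallelograms.
It suffices to show that $D$ is degenerate with high probability.

To see this, say that $g$ \emph{alternates} on a parallelogram if its values there are $\pm(1,-1,-1,1)$.
This has probability $1/8$, independently for disjoint parallelograms.
The vector $D$ takes at most $(2^{N+1}+1)^N$ values.
Thus the probability that $D$ is degenerate, while $g$ alternates on none of these level sets, is at most
\[
 (2^{N+1}+1)^N(7/8)^{N^3}\to0.
\]
Under $\mathcal P_0$, a parallelogram on which $g$ alternates is a trap with mean payoff $0$.
Lemma \ref{lem:trap} then gives the claim.

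\emph{Step 2: the law of $D$.}
We have $D=4\sum_{g(y)=1}y-2|g^{-1}(1)|\one$.
So $D$ lies in the lattice $\Lambda=4\mathbb Z^N\cup(2\one+4\mathbb Z^N)$, of covolume $4^N/2$.
Its characteristic function is $\varphi(\theta)=\prod_{\sigma\in\{\pm1\}^N}\cos(\theta\cdot\sigma)$.
With $B=[-\pi/4,\pi/4)^N$, Fourier inversion gives, for $d\in\Lambda$,
\[
 \Pr(D=d)=\frac{4^N}{2(2\pi)^N}\int_{B\cup(B+\frac\pi2e_1)}\varphi(\theta)e^{-\mathrm i\theta\cdot d}\,d\theta.
\]
Pair the vectors $\sigma$ that differ only in coordinate $i$, and use
$|\cos(\alpha+\beta)\cos(\alpha-\beta)|\le(1+|\cos2\beta|)/2$.
For $\theta\in B$, both $|\varphi(\theta)|$ and $|\varphi(\theta+\frac\pi2e_1)|$ are then at most $(\cos\theta_i)^{2^N}\le e^{-\Delta^2\theta_i^2/2}$.
This is at most $e^{-N^4/2}$ if $|\theta_i|>N^2/\Delta$.

If instead all $|\theta_i|\le N^2/\Delta$, then $|\theta\cdot\sigma|\le N^3/\Delta$.
In that case $|\varphi(\theta+\frac\pi2e_1)|=\prod_\sigma|\sin(\theta\cdot\sigma)|\le2^{-2^N}$, and Taylor expansion gives
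$\log\varphi(\theta)=-\Delta^2\|\theta\|_2^2/2+O(N^{12}2^{-N})$.
Integrating, we obtain, uniformly for $d\in\Lambda$,
\begin{equation}
 \Pr(D=d)=\frac{4^N}{2(2\pi\Delta^2)^{N/2}}\Bigl[e^{-\|d\|_2^2/(2\Delta^2)}+O(N^{12}2^{-N})\Bigr].
 \label{eq:llt}
\end{equation}

Define a random vector $Z$ as follows.
Choose $r\in\{0,2\}$ uniformly, and then choose $Z_1,\dots,Z_N$ independently from $r+4\mathbb Z$, with weights $e^{-t^2/(2\Delta^2)}$.
These weights sum to $\sqrt{2\pi}\Delta/4+O(1)$.
With high probability $\|Z\|_2^2\le1.2N\Delta^2$.
Since $e^{0.6}<2$, Eq.~(\ref{eq:llt}) gives $\Pr(D=d)=(1+o(1))\Pr(Z=d)$ uniformly on that set.
So the total variation distance between $D$ and $Z$ tends to zero.

Reflections $x_i\mapsto1-x_i$ preserve parallelograms, so degeneracy does not depend on the signs of the coordinates.
Fix $r$ and put $\omega_i=|Z_i|/\Delta$.
It remains to show that $\omega$ is degenerate with high probability.
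The $\omega_i$ are i.i.d.\ on the grid $\Gamma=\Delta^{-1}(r+4\mathbb Z)\cap[0,\infty)$.
They have uniformly subgaussian tails, and their law tends to the half-normal law, with density $\sqrt{2/\pi}\,e^{-t^2/2}$.
Every point of $\Gamma$ has probability $O(1/\Delta)$, and every point of $\Gamma\cap[0,2]$ has probability at least $c/\Delta$, for a constant $c>0$.

\emph{Step 3: partial conditioning.}
Reserve two disjoint sets $J_1,J_2$ of $\lfloor N^{0.9}\rfloor$ indices each, and let $J_0$ be the rest.
Put $\delta=N^{-0.6}$.
For each $i\in J_0$ reveal $\lfloor\omega_i/\delta\rfloor$, and let $a_i$ be the conditional mean of $\omega_i$.
Thus $|\omega_i-a_i|\le\delta$.
Write $a(T)=\sum_{i\in T}a_i$.
Let $\tau=0.6744\ldots$ be the median of the half-normal law, and put $I=\{i\in J_0:a_i\le\tau\}$.
By the tail bound and the law of large numbers, with high probability
\begin{equation}
\begin{gathered}
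 \max_{i\in J_0}a_i\le\log N,\qquad|I|=N/2+o(N),\\
 a(I)\le0.163N,\qquad\sum_{i\in J_0}\log(1+e^{-4a_i})\le0.165N.
\end{gathered}
\label{eq:typical}
\end{equation}
Indeed, the two half-normal means in the second line are $\sqrt{2/\pi}\,(1-e^{-\tau^2/2})<0.1626$ and at most $\sqrt{2/\pi}\,\pi^2/48<0.1641$.

From now on we condition on revealed values that satisfy (\ref{eq:typical}).
The $\omega_i$ remain independent.
Each revealed interval contains at least $\delta\Delta/5$ points of $\Gamma$, and their probabilities differ by a bounded factor.
Hence, for all $i$ and $t$,
\begin{equation}
 \Pr(\omega_i=t)=O(N^{0.6}/\Delta).
 \label{eq:atom}
\end{equation}
Let $\mathcal X$ be the set of states with $\sum_{i\in J_0}a_ix_i\le0.045N$.
Then
\begin{equation}
 |\mathcal X|\le2^{|J_1|+|J_2|}e^{0.18N}\prod_{i\in J_0}(1+e^{-4a_i})\le e^{0.345N+o(N)}.
 \label{eq:few}
\end{equation}
Since $\Delta>e^{0.346N}$, the ratio $|\mathcal X|/\Delta$ is exponentially small.

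\emph{Step 4: candidates for the sides.}
Let $H_2$ be the binary entropy in bits, and put $L=\lceil\Delta\rceil$.
Fix $p\in(0,1/2)$, and let $I'\subseteq I$ satisfy $|I'|(H_2(p)+p)\ge0.51N$.
We claim that there are $L$ vectors $v\in\{0,\pm1\}^N$ whose supports lie in $I'$ and have odd size, and which satisfy
\begin{equation}
\begin{gathered}
 \bigl||\supp v|-p|I'|\bigr|\le N^{2/3},\qquad|a(\supp v)-pa(I')|\le N^{2/3},\\
 |a\cdot v|\le1.
\end{gathered}
\label{eq:family}
\end{equation}
To prove this, put each element of $I'$ in the support independently with probability $p$, and choose the signs uniformly.
By Chebyshev's inequality, the three conditions on the support hold together with probability $1/2-o(1)$.
Given the support, pass from $v$ to $-v$ by changing the signs one at a time, in a fixed order.
Each change moves $a\cdot v$ by less than $2$, so some vector on this path has $|a\cdot v|\le1$.
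All vectors on the path have the same law, so this condition has conditional probability at least $1/(N+1)$.
Each vector satisfying (\ref{eq:family}) has probability $2^{-|I'|(H_2(p)+p)+o(N)}$.
There are therefore at least $2^{0.51N-o(N)}\ge L$ suitable vectors, as claimed.

Choose such a family $F$ of size $L$ with $I'=I$ and $p=1/4$.
For each $v\in F$, choose such a family $F_v$ of size $L$ with $I'=I\setminus\supp v$ and $p=2/5$.
These choices are allowed because
\[
 \tfrac12\bigl(H_2(\tfrac14)+\tfrac14\bigr)>0.53,\qquad\tfrac38\bigl(H_2(\tfrac25)+\tfrac25\bigr)>0.514.
\]
They depend only on the revealed values.
For $v\in F$ and $w\in F_v$, the conditions (\ref{eq:family}) give, for large $N$,
\begin{equation}
 \sum_{v_i=-1}a_i+\sum_{w_i=-1}a_i=\Bigl(\frac18+\frac3{20}\Bigr)a(I)+o(N)\le0.0449N.
 \label{eq:low}
\end{equation}

\emph{Step 5: two exact coincidences.}
Call one of these families \emph{rich} if, on every subfamily of at least $L/2$ members, $|v\cdot\omega|$ takes at least $\Delta N^{-0.8}$ distinct values in $[0,2]$.
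We show that each family is rich with probability $1-O(N^{-0.1})$.

For each member $v$, the variable $v\cdot\omega$ has mean in $[-1,1]$ and variance at most $N\delta^2=N^{-0.2}$.
By the inequalities of Chebyshev and Markov, with probability $1-O(N^{-0.2})$ at most $L/4$ members have $|v\cdot\omega|>2$.
By (\ref{eq:atom}), the expected number of ordered pairs of members with $v\cdot\omega=v'\cdot\omega$ is $O(\Delta N^{0.6})$.
With probability $1-O(N^{-0.1})$ this number is at most $\Delta N^{0.7}$.
When both events occur, the Cauchy--Schwarz inequality shows that any $L/2$ members give at least $(L/4)^2/(\Delta N^{0.7})$ distinct values of $v\cdot\omega$ in $[-2,2]$.
The family is then rich.

By Markov's inequality, with high probability $F$ is rich and $F_v$ is rich for at least half of the $v\in F$.
Condition on $(\omega_i)_{i\in J_0}$, which determines these events.
The $v\in F$ with rich $F_v$ give at least $\Delta N^{-0.8}$ values $|v\cdot\omega|\in[0,2]$.
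These lie in $\Gamma$, because the supports have odd size.
The probability that no $\omega_i$ with $i\in J_1$ equals one of them is at most $(1-cN^{-0.8})^{|J_1|}=o(1)$.
Choose a successful $v$ and $i$, and repeat the argument with $F_v$ and the independent variables $(\omega_j)_{j\in J_2}$.
With high probability we obtain
\begin{equation}
 \hat v=v\pm e_i,\quad\hat w=w\pm e_j\qquad(v\in F,\ w\in F_v,\ i\in J_1,\ j\in J_2)
 \label{eq:sides}
\end{equation}
such that $\hat v\cdot\omega=\hat w\cdot\omega=0$ and $\omega_i,\omega_j\le2$.

\emph{Step 6: no fifth point.}
We return to the conditioning of Step 3.
Take any pair of the form (\ref{eq:sides}) and any set $T$ of four elements of $J_0\setminus I$.
Let $x^0$ be the indicator vector of the union of $T$ and the coordinates where $\hat v$ or $\hat w$ equals $-1$.
Then
\[
 \Pi=\{x^0,\ x^0+\hat v,\ x^0+\hat w,\ x^0+\hat v+\hat w\}
\]
is a parallelogram.
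For $x\in\mathcal X\setminus\Pi$, the vectors $\hat v$, $\hat w$ and $x-x^0$ are linearly independent.
Choose three coordinates on which they form an invertible matrix, and condition on the other $\omega_i$.
By (\ref{eq:atom}), all three vectors are orthogonal to $\omega$ with probability $O(N^{1.8}\Delta^{-3})$.
There are at most $(2NL)^2N^4|\mathcal X|$ choices of $(\hat v,\hat w,T,x)$.
The probability that this happens for some choice is thus at most $N^{O(1)}|\mathcal X|/\Delta$, which tends to zero by (\ref{eq:few}).

Suppose that it happens for no choice, and take the pair found in Step 5.
For every $T$, the parallelogram $\Pi$ lies in a level set of $\omega$.
By (\ref{eq:typical}) and (\ref{eq:low}), $\omega\cdot x^0\le0.0449N+o(N)$.
Every $x$ in this level set satisfies $\sum_{i\in J_0}a_ix_i\le\omega\cdot x^0+N\delta\le0.045N$, so it belongs to $\mathcal X$.
Hence the level set equals $\Pi$.
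Different sets $T$ give disjoint parallelograms, and there are $\binom{|J_0\setminus I|}4\ge N^3$ of them.
Thus $\omega$ is degenerate with high probability.
\end{proof}

\section{Totally symmetric prior}
\label{sec:symmetric}
We turn to the priors of Theorem \ref{thm:ueda}(ii).
The first part of the following proposition replaces the symmetric security by a random one, under a condition that holds for Lebesgue almost every totally symmetric prior when $N\ge20$.
The second part is a converse to Theorem \ref{thm:ueda}(ii).

\begin{proposition}
\label{prop:symmetric}
Let $\mathcal P(x)=p_{|x|}$, with all $p_j>0$.
\begin{enumerate}
\item[(i)] Suppose that four of the numbers $p_j$ with $0.4N\le j\le0.6N$ are linearly independent over $\mathbb Q$.
Then the market computes the $\varepsilon$-perturbation of any $g_0$ in two rounds with probability at least $1-Ce^{-cN}$, where $C,c>0$ depend only on $\varepsilon$.
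\item[(ii)] Suppose that $g$ is nonconstant and invariant under a transitive group of permutations of the players.
Then the market computes $g$ if and only if $g$ is totally symmetric and $\Cov(g,y_1)\neq0$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $q=\langle y_i\rangle$, which does not depend on $i$, and put
\[
 \gamma_i=\Cov(g,y_i)=\sum_yg(y)p_{|y|}(y_i-q).
\]
The first bids are $b_{i,0}(x)=\langle g\rangle+\gamma_i(x_i-q)/(q(1-q))$.
Hence $\mathcal S^1(x)=\{y:(y-x)\cdot\gamma=0\}$.

(i) Let $v\in\{0,\pm1\}^N$ be different from $0$ and $\pm\one$.
Use the pairs of Lemma \ref{lem:swap} with $k=1$.
Then $v\cdot\gamma$ is the sum of an $\mathcal F$-measurable term and $2(v_{i_1}-v_{i_0})\sum_j\xi_{1,j}\,p_{j+2}$.
Since $H_2(0.4)>0.97$, the four relevant $\nu_{1,j}$ exceed $2^{0.95N}$ except with doubly exponentially small probability.
Given the other variables, at most one choice of the four $\xi_{1,j}$ makes $v\cdot\gamma$ vanish.
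Thus $\Pr(v\cdot\gamma=0)=O(2^{-1.9N})$.
The argument for (\ref{eq:one}) gives $\Pr(\one\cdot\gamma=0)=O(2^{-N/2})$.
As $3<2^{1.9}$, all $\mathcal S^1(x)$ are single points except with exponentially small probability.

(ii) Sufficiency is Theorem \ref{thm:ueda}(ii).
For necessity, transitivity shows that all $\gamma_i$ are equal.
If they vanish, the whole cube is a trap.
Otherwise the sets $\mathcal S^1(x)$ are the layers $S=\{y:|y|=j\}$.
On a layer, the numbers $\Cov_S(g,y_i)$ are again equal, and their sum is $\Cov_S(g,|y|)=0$.
So every layer on which $g$ is not constant is a trap, and Lemma \ref{lem:trap} applies.
\end{proof}

For example, seat $N\ge4$ players in a circle, and let $g=1$ exactly when some two neighbors both hold the bit $1$.
By part (ii), the market computes this monotone security for no value of $h$.
An exceptional set in Proposition \ref{prop:biased} is therefore unavoidable.

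\section{Discussion}
\label{sec:discussion}
For almost every Boolean security, we have determined the set of i.i.d.\ priors $\mathcal P_h$ under which the common knowledge equilibrium is correct in all states: it consists of those with $h\neq0$.
The class of securities computed under all these priors thus has $(1-O(1/N))2^{2^N}$ members.
Moreover, for fixed $\varepsilon$ and large $N$, every security can be moved into this class by changing at most a fraction $\varepsilon$ of its values.
Our propositions are probabilistic, so they do not certify a given security and do not contain Theorem \ref{thm:ueda} as a special case.

The mechanism also differs from that of Theorem \ref{thm:ueda}.
There, the first price may leave many states, but the payoff is constant on them.
For a random security and $h\ne0$, the first price leaves at most seven states, and these contain no trap.

Several questions remain.
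We do not claim that eight rounds is optimal, and we have not estimated $C_\varepsilon$.
Proposition \ref{prop:unbiased} produces some mispriced states but does not determine their proportion.
Finally, as in Refs.~\cite{FFPS2005,Ued2020}, prices are observed exactly and players bid myopically with unlimited computing power.
Our proofs rely on these assumptions and make no claim about rounded prices or strategic players.

\begin{thebibliography}{99}
\bibitem{Aum1976} R.J. Aumann, Agreeing to disagree, Ann. Statist. 4 (1976) 1236--1239.
\bibitem{GeaPol1982} J.D. Geanakoplos, H.M. Polemarchakis, We can't disagree forever, J. Econ. Theory 28 (1982) 192--200.
\bibitem{McKPag1986} R.D. McKelvey, T. Page, Common knowledge, consensus, and aggregate information, Econometrica 54 (1986) 109--127.
\bibitem{NBGMP1990} L.T. Nielsen, A. Brandenburger, J. Geanakoplos, R. McKelvey, T. Page, Common knowledge of an aggregate of expectations, Econometrica 58 (1990) 1235--1239.
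\bibitem{Rad1979} R. Radner, Rational expectations equilibrium: generic existence and the information revealed by prices, Econometrica 47 (1979) 655--678.
\bibitem{KonSch2022} Y. Kong, G. Schoenebeck, False consensus, information theory, and prediction markets, arXiv:2206.02993.
\bibitem{FNW2021} R. Frongillo, E. Neyman, B. Waggoner, Agreement implies accuracy for substitutable signals, arXiv:2111.03278.
\bibitem{FFPS2005} J. Feigenbaum, L. Fortnow, D.M. Pennock, R. Sami, Computation in a distributed information market, Theor. Comput. Sci. 343 (2005) 114--132.
\bibitem{Ued2020} M. Ueda, Common knowledge equilibrium of Boolean securities in distributed information market, arXiv:2002.09086.
\bibitem{Erd1945} P. Erd\H{o}s, On a lemma of Littlewood and Offord, Bull. Amer. Math. Soc. 51 (1945) 898--902.
\bibitem{SpiTen2004} D.A. Spielman, S.-H. Teng, Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time, J. ACM 51 (2004) 385--463.
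\bibitem{KozZei2013} G. Kozma, O. Zeitouni, On common roots of random Bernoulli polynomials, Int. Math. Res. Not. (2013) 4334--4347.
\bibitem{PSZ2014} R. Peled, A. Sen, O. Zeitouni, Double roots of random Littlewood polynomials, arXiv:1409.2034.
\bibitem{FelSen2016} O.N. Feldheim, A. Sen, Double roots of random polynomials with integer coefficients, arXiv:1603.03811.
\bibitem{Den2000} O.V. Denisov, A local limit theorem for the distribution of a part of the spectrum of a random binary function, Discrete Math. Appl. 10 (2000) 87--101.
\bibitem{CGGMR2010} E.R. Canfield, Z. Gao, C. Greenhill, B.D. McKay, R.W. Robinson, Asymptotic enumeration of correlation-immune boolean functions, Cryptogr. Commun. 2 (2010) 111--126.
\bibitem{BCP2001} C. Borgs, J. Chayes, B. Pittel, Phase transition and finite-size scaling for the integer partitioning problem, Random Struct. Algorithms 19 (2001) 247--288.
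\end{thebibliography}

\end{document}
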